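# Beyond Retraining: The Asymptotic Value of Deleted Data in Certified Unlearning of Smooth Strongly Convex Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Deletion requests remove data that made a model accurate. Data value-weighted unlearning aims to keep some of that accuracy while still certifying removal. We determine how much can be kept. Our setting is smooth regularized convex learning in fixed dimension as the sample size grows. Records are deleted independently with known probabilities bounded away from one, while the certificate must hold for every dataset and request.

For one request, we find the exact leading constant of the optimal $(\epsilon,\delta)$-certified local minimax risk at every data distribution, even when the deletion probability depends on the record. The value of the deleted data is described by a matrix. Up to universal constants, a certificate keeps a $\delta$ fraction of its trace plus its leading $\min\{\epsilon,\epsilon^2\}$ eigenvalues, counted fractionally. For $\delta=0$ we obtain sharp constants for small $\epsilon$, for large $\epsilon$, and for flat spectra in high dimension.

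For a fixed number of rounds of uniformly random deletion under a single certificate, we characterize the achievable accuracy curves up to universal constants. The certificate is a budget shared among the doublings of the deleted value, so $T$ equal rounds divide it by $\Theta(\log(1+T))$. For $\delta=0$, a matching algorithm stores at most $\max\{1,\lfloor\epsilon\rfloor\}$ bits that depend on deleted records.

## 1. Introduction

Privacy laws let users withdraw their records from trained models. Machine unlearning [2] studies how to honor such requests. Certified unlearning [3, 4] requires the updated model to be statistically close to one trained without the withdrawn records.

Retraining meets this requirement but gives up everything those records contributed. He, Yang and Chang [1] proposed data value-weighted unlearning (DVWU) to reduce this loss. Their method removes helpful points only partially, and their experiments report accuracy above retraining over many rounds of deletion. The following example shows that a certificate does leave room for such a gain.

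**Motivation Example:** Estimate a Gaussian mean from $n$ points of unit variance, and delete half of them. Retraining raises the mean squared error from $1/n$ to $2/n$. Put $\gamma=1-e^{-\epsilon}$, and let the reference learner move the retained mean by $\pm\gamma\sqrt{2/(\pi n)}$ according to a fair coin. The unlearner makes the same move, but points toward the old mean with probability $(1+\gamma)/2$. This is $(\epsilon,0)$-certified, and its error is $(2-2\gamma^2/\pi)/n$. At $\epsilon=1$, a quarter of the value of the deleted data survives.

This leads to our research question:

*How much of the value of deleted data can any certified method keep, and which part should it keep?*

We answer it for the smooth regularized convex losses of [1], in the large-sample limit with fixed dimension. Accuracy is measured under independent random deletions with known probabilities bounded away from one. Certification is always worst-case. Our contributions are as follows.

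- **The exact optimal risk (Theorem 1).** For one request, the optimal local minimax risk equals that of efficient retraining minus a Gaussian functional of a *value matrix*. A single algorithm comes within any prescribed tolerance of it at all distributions. If the deleted data have any value, every $\epsilon>0$ gives a strict improvement over all exact unlearning methods.
- **Which value survives (Theorem 2).** Up to universal constants and a $\delta$ fraction of the total, a certificate keeps the leading $\min\{\epsilon,\epsilon^2\}$ eigenvalues of the value matrix. For $\delta=0$ we find the sharp constants in three regimes.
- **A conservation law for continuous deletion (Theorem 3).** Suppose deletion is uniform and one certificate covers a fixed number of rounds. Then the number of directions kept, summed over the doublings of the deleted value, is limited by the certificate. Every allocation of this budget is achievable up to a universal constant.

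Section 2 reviews related work and Section 3 sets up the problem. Section 4 treats one request, Section 5 treats continuous deletion, and Section 6 concludes. Proofs are in the Appendix.

## 2. Related Work

### 2.1 Machine Unlearning

Guo et al. [3] and Sekhari et al. [4] certify a Newton update by adding noise. Heinzler et al. [7] observe that the noise may be calibrated to the retained data, a freedom we also use. Xie et al. [6] study minimax rates with limited access to the retained data. Kuang and Xia [8] study Gaussian certificates for whole sequences of releases.

The closest result is due to Regehr, Kamath and Lowy [5]. For smooth strongly convex losses, worst-case distributions and $m$ adversarial deletions, they obtain the rate $1/n+(m/n)^2e^{-2\epsilon/(d+2)}$ up to a condition-number factor. Retraining is therefore rate-optimal when $\epsilon\lesssim d$. Under random deletion of a constant fraction of the data, as in the experiments of [1], the entire value of the deleted data lies inside the constant of the $1/n$ term. We determine that constant at each distribution. One difference in criteria matters: the main criterion of [5] also charges the risk of the counterfactual reference run, whereas we charge only published models, as in [1, 4] (see Remark 3).

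### 2.2 Data Value Assessment

Common measures of data value include Cook's distance [9] and the Shapley value [10]. They have been connected to deletion through anticipated deletion probabilities [11] and value-driven requests [12]. Benarroch et al. [13] calibrate noise to the individual deleted point. Our value matrix is a matrix version of Cook's distance, weighted by the odds of deletion.

### 2.3 Origins of the Techniques

We use Le Cam's limit experiments [14], augmented inverse probability weighting [15] and Gaussian rate–distortion theory [16].

Steinberger [17] develops efficiency theory for local differential privacy. The sign mechanism with its constant $2/\pi$ [18] and the spherical-cap mechanism [19, 20] come from that literature. There each record is privatized separately. Here the deleted set is protected as a whole, relative to a reference built from the retained data. Lemma 1 is a variant of standard privacy-loss bounds [21].

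Algorithm 2 adapts coding with decoder side information [22], periodic one-bit quantization [23] and modular counters from pan-privacy [24]. Its randomized rounding is in the style of replicable learning [25].

## 3. Problem Setting

### 3.1 Learning and Deletion

Let $f(w,z)=\ell(w,z)+\frac\lambda2\|w\|^2$, with $w\in\mathbb R^d$ and $\lambda>0$. As in [1], we assume throughout that $\ell(\cdot,z)$ is convex and twice differentiable, that $\|\nabla\ell\|\le C$, and that $\nabla^2\ell$ is $\beta$-Lipschitz in $w$. We normalize $\ell(0,z)=0$.

For a distribution $P$, let $F_P(w)=\mathbb E_Pf(w,z)$, with minimizer $w_P$ and Hessian $H_P=\nabla^2F_P(w_P)$. The assumptions imply $\|w_P\|\le C/\lambda$ and $\|\nabla^2\ell\|\le 2C+\beta/2$.

The dataset $\mathcal D=\mathcal D^0$ consists of $n$ i.i.d. records. Record $z_i$ independently receives a deletion round $\tau_i\in\{1,\dots,T,\infty\}$, where

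$$\Pr[\tau_i=t\mid z_i]=\pi_t(z_i)>0,\qquad \sum_{t\le T}\pi_t(z)\le\bar\pi<1 .$$

Round $t$ deletes $\mathcal M^t=\{z_i:\tau_i=t\}$ and leaves $\mathcal D^t=\mathcal D^{t-1}\setminus\mathcal M^t$. Deletion is *uniform* if every $\pi_t$ is constant. All parameters other than $n$ are fixed.

### 3.2 Certified Unlearning

Let $\epsilon\ge0$ and $0\le\delta<1$. Write $\mu\approx\mu'$ if $\mu(E)\le e^\epsilon\mu'(E)+\delta$ and $\mu'(E)\le e^\epsilon\mu(E)+\delta$ for all events $E$.

A *scheme* specifies, for each $n$, a learning algorithm $\mathcal A_\omega$ with random seed $\omega$, and a mechanism that publishes $w^t$ using $\mathcal D,\mathcal M^1,\dots,\mathcal M^t$. Both may depend on $n$ and on the functions $\pi_t$.

**Definition 1.** A scheme is $(\epsilon,\delta)$-*certified* if, for every dataset of size $n$ and every sequence of requests,

$$\mathrm{Law}(w^1,\dots,w^T)\approx\mathrm{Law}\big(\mathcal A_\omega(\mathcal D^1),\dots,\mathcal A_\omega(\mathcal D^T)\big).$$

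For $T=1$ this is the usual definition [1, 3], with no restriction on storage. Retraining with fresh noise after every deletion is a permitted reference, because the seed may have an independent part for each dataset size.

### 3.3 Performance Measure

The *local risk* of a scheme at $P$ in round $t$ is

$$\mathcal R_t(P)=\sup_{P_n\to P}\ \limsup_{n\to\infty}\ n\,\mathbb E\big[F_{P_n}(w^t)-\min F_{P_n}\big],$$

where $\mathcal D\sim P_n^{\,n}$ and $P_n\to P$ in total variation. As in classical efficiency theory, the supremum excludes methods that do well merely by guessing $P$. Our lower bounds use only sequences within $O(n^{-1/2})$ of $P$.

## 4. Data Value Retention for a Single Request

In this section $T=1$ and $\pi=\pi_1$.

### 4.1 The Value Matrix

Define

$$B_P=(H_P/2)^{1/2},\qquad \psi(z)=-B_PH_P^{-1}\nabla f(w_P,z),\qquad \Lambda_P=\mathbb E[\psi\psi^\top].$$

The number $\|\psi(z)\|^2$ is a population version of Cook's distance. Without deletion, empirical risk minimization has local risk $\operatorname{tr}\Lambda_P$.

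Let $o=\pi/(1-\pi)$ be the odds of deletion. The *value matrix* is

$$V_P=\mathbb E\big[o\,(\psi-c_P)(\psi-c_P)^\top\big],\qquad c_P=\mathbb E[o\psi]/\mathbb E[o].$$

Under uniform deletion, $c_P=0$ and $V_P=\frac{\pi}{1-\pi}\Lambda_P$.

Call a Markov kernel $(Q_x)$ on $\mathbb R^d$ a *certified channel* if there is one law $Q_*$ with $Q_x\approx Q_*$ for all $x$. Define

$$\Psi_{\epsilon,\delta}(V)=\sup_Q\ \mathbb E\big[\|X\|^2-\|X-Y\|^2\big],\qquad X\sim\mathcal N(0,V),\quad Y\sim Q_X,$$

where the supremum is over certified channels.

**Theorem 1.** *Under the assumptions of Section 3 with $T=1$, for every $P$,*

$$\inf_{\text{certified schemes}}\mathcal R_1(P)=\operatorname{tr}\Lambda_P+\operatorname{tr}V_P-\Psi_{\epsilon,\delta}(V_P).$$

*For each $\eta>0$, one certified scheme (Algorithm 1) is within $\eta$ of this value at all $P$ simultaneously.*

Since $\Psi_{0,0}=0$, the best exact unlearning has risk $\operatorname{tr}\Lambda_P+\operatorname{tr}V_P$. Thus $\operatorname{tr}V_P$ is the value of the deleted data, and $\Psi_{\epsilon,\delta}(V_P)$ is the part that can be kept.

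### 4.2 How Much Value Can Be Kept

For $V\succeq0$ with eigenvalues $\nu_1\ge\dots\ge\nu_d$, let

$$K(V,k)=\max\Big\{\sum_i a_i\nu_i:\ 0\le a_i\le1,\ \sum_ia_i\le k\Big\},$$

$$W(V,r)=\max\Big\{\sum_i\nu_i(1-e^{-2r_i}):\ r_i\ge0,\ \sum_ir_i\le r\Big\}.$$

The first is the sum of the leading $k$ eigenvalues, counted fractionally. The second is the variance recovered by optimal lossy compression of $\mathcal N(0,V)$ at rate $r$ nats. Both are concave in their second argument and vanish at zero. Put

$$r_\epsilon=\epsilon\tanh(\epsilon/2)\asymp\min\{\epsilon,\epsilon^2\},\qquad r_{\epsilon,\delta}=r_\epsilon+\ln\tfrac1{1-\delta}.$$

Let $\varphi$ and $\Phi$ be the standard normal density and distribution function.

**Theorem 2.** *Let $\epsilon>0$, $0\le\delta<1$ and $V\succeq0$, in any dimension.*

*(a) We have*

$$\delta\operatorname{tr}V+\tfrac{1-\delta}{8}K(V,r_\epsilon)\le\Psi_{\epsilon,\delta}(V)\le\delta\operatorname{tr}V+(1-\delta)W(V,r_{\epsilon,\delta})\le3\delta\operatorname{tr}V+2(1-\delta)K(V,r_\epsilon).$$

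*(b) Let $t_\epsilon=\Phi^{-1}\big(\frac{e^\epsilon}{1+e^\epsilon}\big)$ and $\chi_\epsilon=\big(2\varphi(t_\epsilon)\sinh\epsilon\big)^2$. Then*

$$\tfrac2\pi(1-e^{-\epsilon})^2\,\nu_1\le\Psi_{\epsilon,0}(V)\le\chi_\epsilon\,\nu_1,\qquad \lim_{d\to\infty}\Psi_{\epsilon,0}(I_d)=\chi_\epsilon .$$

*In particular, $\Psi_{\epsilon,0}(V)=(\frac2\pi+O(\epsilon))\,\epsilon^2\nu_1$ as $\epsilon\to0$, uniformly in $V$ and $d$.*

*(c) As $\epsilon\to\infty$, $\Psi_{\epsilon,0}(V)=(1-O(\epsilon^{-1/4}))\,W(V,\epsilon)$, uniformly in $V$ and $d$.*

For a flat spectrum in high dimension, a pure certificate is therefore worth $\chi_\epsilon$ of the $d$ directions. Numerically, $\chi_1\approx0.60$, $\chi_2\approx2.09$ and $\chi_4\approx5.83$. If instead a few eigenvalues carry most of the trace, a constant $\epsilon$ keeps a constant fraction of the value, whatever the dimension.

**Remark 1.** These limits apply to every certified weighting rule whose data values are computed from $\mathcal D$, including leave-one-out and Shapley weights. A separate validation set is additional data, and a fair comparison must also give it to retraining. At the parameters $\epsilon=1$, $\delta=10^{-4}$ used in [1], part (a) and $W(V,r)\le2r\nu_1$ give $\Psi\le10^{-4}\operatorname{tr}V+0.925\,\nu_1$. For a flat spectrum with $d=20$, this is under 5% of the deleted value.

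### 4.3 An Optimal Algorithm

**Efficient retraining.** Let $\hat w$ be the empirical minimizer on $\mathcal D$, and put $\kappa_i=\mathbf 1\{z_i\text{ retained}\}/(1-\pi(z_i))$. Let $\hat P$ be the empirical distribution with weights proportional to $\kappa_i$, or a fixed default if nothing is retained. Set

$$w^R=w_{\hat P}+B_{\hat P}^{-1}c_{\hat P}\Big(1-\frac1n\sum_i\kappa_i\Big).$$

This depends only on the retained data and $n$.

**Rounding.** The pairs $(B_P,V_P)$ form a bounded set. Fix an ordered finite $\eta'$-net of this set, and let the seed contain a radius $u$ uniform on $[\eta',2\eta']$. To *round* an estimate, replace it by the first net point within distance $u$. To each net point $(B^\circ,V^\circ)$ we attach a nearly optimal certified channel, chosen in Appendix A.4.

> **Algorithm 1: Value retention for one nonempty request**
>
> 1. From the retained data, compute $w^R$ and round $(B_{\hat P},V_{\hat P})$ to $(B^\circ,V^\circ)$. Let $Q$ be the attached channel.
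> 2. Set $X=\sqrt n\,B^\circ(\hat w-w^R)$ and draw $Y\sim Q_X$.
> 3. Publish $w^R+(B^\circ)^{-1}Y/\sqrt n$.

On fewer than $n$ records, the reference learner runs steps 1 and 3 with $Y\sim Q_*$. On $n$ records it returns $\hat w$, and an empty request leaves $\hat w$ unchanged.

## 5. Data Value Retention in Continuous Deletion

Now let deletion be uniform. Put $p_t=\pi_1+\dots+\pi_t$ and $v_t=p_t/(1-p_t)$, with $p_0=v_0=0$. After round $t$, the deleted data have value $v_t\operatorname{tr}\Lambda_P$. A scheme keeps the amount

$$G_t(P)=(1+v_t)\operatorname{tr}\Lambda_P-\mathcal R_t(P).$$

If each release were certified separately, one could store $\hat w$ and apply Theorem 1 in every round. An observer could then combine the releases to learn about the deleted data. Definition 1 bounds this combined leakage, and the next theorem gives the price.

Group the rounds into *scales* $I_j=\{t:2^j\le v_t/v_1<2^{j+1}\}$ for $j\ge0$.

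**Theorem 3.** *Assume the setting of Section 3, with uniform deletion and $\epsilon>0$.*

*(a) For every certified scheme and every $P$, there are $k_j\ge0$ with $\sum_jk_j\le18\,r_{\epsilon,\delta}$ such that*

$$G_t(P)\le v_t\big[\delta\operatorname{tr}\Lambda_P+(1-\delta)K(\Lambda_P,k_j)\big]\qquad\text{for all }j\text{ and }t\in I_j .$$

*(b) For any $k_j\ge0$ with $\sum_jk_j\le r_\epsilon$ and any $\eta>0$, there is a certified scheme such that, for every $P$,*

$$G_t(P)\ge v_t\big[\delta\operatorname{tr}\Lambda_P+\tfrac{1-\delta}{30}K(\Lambda_P,k_j)\big]-\eta\qquad\text{for all }j\text{ and }t\in I_j .$$

The two parts match up to universal constants. Indeed $K(\Lambda,18k)\le18K(\Lambda,k)$, and the gap between $r_{\epsilon,\delta}$ and $r_\epsilon$ adds at most $18\delta\operatorname{tr}\Lambda_P$ inside the bracket.

**Corollary 1.** *In Theorem 3, let $\pi_1=\dots=\pi_T$, $\delta=0$ and $\Lambda_P\ne0$. Up to universal constants,*

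$$\sup_{\text{certified schemes}}\ \min_{1\le t\le T}\ \frac{G_t(P)}{v_t\operatorname{tr}\Lambda_P}\ \asymp\ \frac{K\big(\Lambda_P,\ r_\epsilon/\ln(1+T)\big)}{\operatorname{tr}\Lambda_P}.$$

The scheme in part (b) stores noisy periodic measurements of the original model. The retained data locate that model roughly, and the measurements refine the location. Define

$$N_\epsilon=\max\{1,\lfloor\epsilon\rfloor\},\qquad \gamma=1-e^{-\epsilon/N_\epsilon},\qquad \rho=\begin{cases}1/2,&\epsilon\ge1,\\ 1/r_\epsilon,&\epsilon<1.\end{cases}$$

The seed contains the rounding radius, independent uniform phases $\xi_{ji}\in[0,2\pi)$, and a random set $\mathcal S$ of at most $N_\epsilon$ pairs $(j,i)$. Here $j$ ranges over nonempty scales, $1\le i\le d$, and

$$\Pr[(j,i)\in\mathcal S]=\rho\min\{1,(k_j-i+1)_+\}.$$

These numbers lie in $[0,1]$ and sum to at most $N_\epsilon$. To draw $\mathcal S$, lay half-open intervals of these lengths end to end and keep those that meet a uniformly shifted copy of $\mathbb Z$.

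For a dataset with empirical distribution $\hat P$, its *geometry* is the rounding $(B^\circ,\Lambda^\circ)$ of $(B_{\hat P},\Lambda_{\hat P})$, defined as in Section 4.3. Each net point has fixed orthonormal eigenpairs $(\nu_i,e_i)$ of $\Lambda^\circ$, in decreasing order. Its frequencies are $\theta_{ji}=\sqrt{\ln2/(2^jv_1\nu_i)}$, with $\theta_{ji}=0$ if $\nu_i=0$.

> **Algorithm 2: Value retention in continuous deletion**
>
> **Model training**
>
> 1. Compute the empirical minimizer $\hat w^0$ and the geometry of $\mathcal D$.
> 2. For $(j,i)\in\mathcal S$, draw independent bits $\zeta_{ji}\in\{\pm1\}$ with means $\gamma\sin\big(\theta_{ji}\sqrt n\,\langle e_i,B^\circ\hat w^0\rangle+\xi_{ji}\big)$.
> 3. Besides the current dataset, store only the seed and these bits.
>
> **After each request**
>
> 4. From the remaining data alone, compute the empirical minimizer $\hat w^t$ and the geometry. Take for $t$ the index in $\{0,\dots,T\}$ whose $1-p_t$ is nearest to the remaining fraction.
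> 5. If $t=0$, set $Y=0$. Otherwise let $t\in I_j$, put $g_i=\gamma\theta_{ji}v_t\nu_i\,e^{-\theta_{ji}^2v_t\nu_i/2}$, and set
> $$Y=\sum_{i:(j,i)\in\mathcal S}g_i\,\zeta_{ji}\cos\big(\theta_{ji}\sqrt n\,\langle e_i,B^\circ\hat w^t\rangle+\xi_{ji}\big)\,e_i .$$
> 6. Publish $\hat w^t+(B^\circ)^{-1}Y/\sqrt n$.

The reference learner runs steps 4–6 with fair bits taken from its seed.

**Remark 2.** For every dataset, the stored bits are $(\epsilon,0)$-close to fair bits. The certificate of Algorithm 2 therefore also covers its stored state and any number of adaptively chosen requests. Only the accuracy guarantee uses the deletion model.

**Remark 3.** In both algorithms the initial model is the plain empirical minimizer, while the reference learner adds noise on smaller datasets. In Algorithm 2, up to the tolerance, the reference is worse than plain retraining by the amount by which the published model is better. Some randomness is necessary: for $\delta=0$, a deterministic reference forces exact unlearning.

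## 6. Conclusion

For smooth regularized convex losses under random deletion, we determined the asymptotic value that certified unlearning can keep. The answer is exact for one request, and holds up to universal constants for continuous uniform deletion. Individual data values matter through the spectrum of one matrix. The certificate is best spent on its leading directions, and it must be shared across the scales of deletion.

The results have three limitations. They are asymptotic, with the dimension and the number of rounds fixed. The accuracy guarantees require known deletion probabilities. Finally, the algorithms fit the retained data exactly, so they improve on the accuracy of retraining but not on its running time.

## Appendix A. Proofs

### A.1 Two Lemmas

The relation $\approx$ is preserved by post-processing and by taking a common mixture of pairs.

**Lemma 1.** *(a) If $\epsilon>0$ and $\mu\approx\mu_*$, then $\mu=(1-\delta)\mu'+\delta\mu''$ for laws $\mu',\mu''$ with $\mathrm{KL}(\mu'\|\mu_*)\le r_{\epsilon,\delta}$. For kernels, the decomposition can be chosen measurably.*

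*(b) If $\mu$ is $(\epsilon,0)$-close to $\mu_*$, then $(1-\delta)\mu+\delta\mu''\approx\mu_*$ for every law $\mu''$.*

*Proof.* (a) Let $p,q$ be the densities of $\mu,\mu_*$ with respect to $\mu+\mu_*$. Put $p_1=\min\{p,e^\epsilon q\}$ and $q_1=\min\{q,e^\epsilon p\}$. Their integrals $a$ and $b$ are at least $1-\delta$, and $e^{-\epsilon}q_1\le p_1\le e^\epsilon q_1$. Let $\mu'$ have density $p_1/a$, so that $\mu\ge(1-\delta)\mu'$.

On $[e^{-\epsilon},e^\epsilon]$, the function $x\ln x$ lies below its chord $r_\epsilon+(x-1)\epsilon\coth\epsilon$. Also $\epsilon\coth\epsilon-r_\epsilon=\epsilon/\sinh\epsilon\in(0,1]$. Since $q\ge q_1$,

$$\mathrm{KL}(\mu'\|\mu_*)\le\frac1a\int p_1\ln\frac{p_1}{q_1}-\ln a\le r_\epsilon+\frac{(a-b)_+}{a}-\ln a\le r_\epsilon-\ln\min\{a,b\}.$$

The explicit formula gives measurability.

(b) One inequality is immediate. For the other, $\mu_*(E)\le(1-\delta)\mu_*(E)+\delta\le e^\epsilon(1-\delta)\mu(E)+\delta$. ∎

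Write $L(V)=\operatorname{tr}V-\Psi_{\epsilon,\delta}(V)=\inf_Q\mathbb E\|X-Y\|^2$. Call a kernel *regular* if it is weakly continuous in $x$ and its outputs lie in a fixed ball. For a regular certified channel, we also require $Q_*$ to be supported on that ball.

**Lemma 2.** *The function $L$ is continuous, and its infimum may be restricted to regular certified channels.*

*Proof.* Couple $X=V^{1/2}Z$ and $X'=V'^{1/2}Z$, with $Z$ standard normal. Given $X$, draw $X'$ from its conditional law and apply a certified channel to $X'$. The composite channel is certified. The triangle inequality gives $|\sqrt{L(V)}-\sqrt{L(V')}|\le\|V^{1/2}-V'^{1/2}\|_F$.

Next take a nearly optimal channel for $V+s^2I$ and apply it to $x$ plus independent $\mathcal N(0,s^2I)$ noise. The resulting channel is certified and continuous in total variation. For small $s$ it is nearly optimal for $V$. Finally, project the outputs and the reference onto a large ball. By dominated convergence, this changes the error arbitrarily little. ∎

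### A.2 Proof of Theorem 2

Call $\mathbb E[\|X\|^2-\|X-Y\|^2]$ the *gain* of a channel.

**Part (a), upper bounds.** Decompose $Q_x=(1-\delta)Q_x'+\delta Q_x''$ by Lemma 1. The gain of $Q''$ is at most $\operatorname{tr}V$. Under $Q'$,

$$I(X;Y)\le\sup_x\mathrm{KL}(Q'_x\|Q_*)\le r_{\epsilon,\delta}.$$

The Gaussian rate–distortion theorem [16, Section 10.3] states that $I(X;Y)\le r$ implies $\mathbb E\|X-Y\|^2\ge\operatorname{tr}V-W(V,r)$. This gives the middle inequality.

Since $1-e^{-2r_i}\le\min\{1,2r_i\}$,

$$W(V,r_{\epsilon,\delta})\le K(V,2r_{\epsilon,\delta})\le2K(V,r_\epsilon)+2\nu_1\ln\tfrac1{1-\delta}.$$

The last inequality of (a) follows from $(1-\delta)\ln\frac1{1-\delta}\le\delta$.

**Part (a), lower bound.** Take $N_\epsilon,\gamma,\rho$ from Section 5. If $\epsilon\ge1$, then $\gamma\ge1-1/e$ and $N_\epsilon\ge r_\epsilon/2$. If $\epsilon<1$, then $\gamma\ge(1-1/e)\epsilon$ and $r_\epsilon\le\epsilon^2/2$. In both cases,

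$$\gamma^2\rho\ge\tfrac12(1-1/e)^2>0.199,\qquad K(V,N_\epsilon)\ge\rho K(V,r_\epsilon).\tag{1}$$

Work in the eigenbasis of $V$. For $i\le\min\{N_\epsilon,d\}$, draw an independent sign with mean $\gamma\operatorname{sign}(X_i)$, and let $Y_i$ be that sign times $\gamma\sqrt{2\nu_i/\pi}$. Set the other coordinates to zero.

The likelihood ratio to fair signs lies in $[(1-\gamma)^{N_\epsilon},(1+\gamma)^{N_\epsilon}]\subseteq[e^{-\epsilon},e^\epsilon]$. By (1), the gain is $\frac2\pi\gamma^2K(V,N_\epsilon)\ge K(V,r_\epsilon)/8$. Now output $X$ itself with probability $\delta$, which Lemma 1(b) permits.

**Part (b), lower bounds.** One sign with $\gamma=1-e^{-\epsilon}$ gives the first bound.

For $V=I_d$ with $d\ge2$, draw a unit vector $U$ as follows. Its density relative to the uniform law is $e^\epsilon$ on the cap of measure $1/(1+e^\epsilon)$ around $X/\|X\|$, and $e^{-\epsilon}$ elsewhere. This density integrates to one.

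Under the uniform law, $\sqrt d\,U_1$ has unit variance and converges in distribution to a standard normal. Also $\mathbb E\|X\|/\sqrt d\to1$. Hence $\mathbb E\langle X,U\rangle\to2\varphi(t_\epsilon)\sinh\epsilon$. The output $Y=(\mathbb E\langle X,U\rangle)U$ has gain $(\mathbb E\langle X,U\rangle)^2\to\chi_\epsilon$.

**Part (b), upper bound.** Let $q(x,y)\in[e^{-\epsilon},e^\epsilon]$ be the density of $Q_x$ with respect to $Q_*$. Put $m(y)=\mathbb Eq(X,y)$, so that $\int m\,dQ_*=1$. The gain is at most

$$\mathbb E\|\mathbb E[X\mid Y]\|^2=\int\frac{\|\mathbb E[Xq(X,y)]\|^2}{m(y)}\,Q_*(dy).$$

Put $\sigma=2\sinh\epsilon$ and parametrize $m=e^{-\epsilon}+\sigma\Phi(-t)$. Given $m$ and a unit vector $e$, the quantity $\mathbb E[\langle e,X\rangle q]$ is largest when $q=e^\epsilon$ on an upper tail of $\langle e,X\rangle$ and $q=e^{-\epsilon}$ elsewhere. It is therefore at most $\sqrt{\nu_1}\,\sigma\varphi(t)$. So the gain is at most $\nu_1\int g(m(y))\,Q_*(dy)$, where

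$$g(m)=\sigma^2\varphi(t)^2/m,\qquad g(e^{\pm\epsilon})=0,\qquad g(1)=\chi_\epsilon .$$

It suffices to show that $g$ lies below its tangent at $m=1$.

Let $c=\sigma\varphi(t)/m$ and $D=c-t$. Differentiation gives

$$g'(m)=c(2t-c),\qquad g''(m)=\frac{2(D^2-1)}m,\qquad \frac{dD}{dt}=cD-1 .$$

Let $M(t)=\varphi(t)/\Phi(-t)$, so that $c\le M(t)$. We have $M'<1$, because $1-M'(t)$ is the variance of a standard normal conditioned to exceed $t$. Thus $D\le M(0)<1$ for $t\ge0$.

Consequently $D=1$ only at points $t<0$, and there $dD/dt=t<0$. Where $D=-1$, we also have $dD/dt<0$. So $\{|D|\le1\}$ is an interval. The function $g$ is concave on the corresponding interval of $m$ and convex on each side of it.

At $m=1$ we have $t=t_\epsilon>0$ and $\sigma=1/\Phi(-t)-1/\Phi(t)$. Hence $c=M(t)-M(-t)\le2t$. The inequality $c\ge t$ is equivalent to the nonnegativity of

$$\frac{\varphi(t)(2\Phi(t)-1)}t-\Phi(t)\Phi(-t).$$

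This expression tends to zero as $t\to\infty$, and its derivative is $\varphi(t)\,[2t\varphi(t)-(2\Phi(t)-1)]/t^2\le0$. So it is nonnegative.

Therefore $0\le D<1$ at $m=1$, which places $m=1$ in the concave interval. The tangent there dominates $g$ on that interval. Moreover $0\le g'(1)\le c^2=g(1)$, so the tangent is nonnegative for all $m\ge0$. It thus dominates $g$ at $e^{\pm\epsilon}$, and hence on both convex pieces.

The small-$\epsilon$ statement follows from the two bounds and $\chi_\epsilon\le\frac2\pi\sinh^2\epsilon$.

**Part (c).** The upper bound follows from (a) and $r_\epsilon\le\epsilon$.

For the lower bound, let $\epsilon$ be large and let $(r_i)$ attain $W'=W(V,\epsilon-\epsilon^{3/4})$, with $r_i=0$ when $\nu_i=0$. Then $W'\ge\nu_1/2$, and concavity gives $W'\ge(1-\epsilon^{-1/4})W(V,\epsilon)$.

In the eigenbasis write $X=Y+Z$, where all coordinates of $Y$ and $Z$ are independent centered Gaussians and $\operatorname{Var}Y_i=\nu_i(1-e^{-2r_i})$. Let $\iota(X,Y)$ be the log density of the law of $Y$ given $X$ with respect to the marginal law $\mu$ of $Y$. It has mean $\sum_ir_i$ and variance $\sum_i(1-e^{-2r_i})\le2\epsilon$. By Chebyshev's inequality, $\Pr[\iota>\epsilon-\ln2]=O(\epsilon^{-1/2})$.

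Replace $Y$ by $0$ on this event, and call the resulting kernel $\tilde Q_x$. The original pointwise gain $\|Y\|^2+2\langle Z,Y\rangle$ has mean $W'$ and second moment at most $3W'^2+4\nu_1W'\le11W'^2$. By Cauchy–Schwarz, $\tilde Q$ has gain at least $(1-O(\epsilon^{-1/4}))W'$.

Let $Q_*$ be the equal mixture of $\mu$ and the point mass at $0$. Then $\tilde Q_x\le e^\epsilon Q_*$, so $Q_x=(1-e^{-\epsilon})\tilde Q_x+e^{-\epsilon}Q_*$ is $(\epsilon,0)$-certified. Its second component contributes $-e^{-\epsilon}W'/2$ to the gain, which is absorbed in the error term. ∎

### A.3 Lower Bounds in Theorems 1 and 3

Fix $P$ and a certified scheme, and drop the subscript $P$. Let $s(z)$ be a bounded vector with $\mathbb Es=0$ and $\mathbb Ess^\top=I$, whose coordinates span those of $\psi$. Put $\Gamma=\mathbb E[\psi s^\top]$, so that $\Gamma\Gamma^\top=\Lambda$. Define

$$s^{(t)}=\mathbf 1\{\tau=t\}\,\big(s-\mathbb E[s\mid\tau=t]\big)\quad(t\le T),\qquad s^{(\infty)}=s-\sum_{t\le T}s^{(t)} .$$

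These vectors are centered and uncorrelated. Their covariances $\Sigma_t$ and $\Sigma_\infty$ sum to $I$, and $\Sigma_\infty\succeq(1-\bar\pi)I$.

In the *limit experiment* with parameter $h$, we observe independent vectors $a\sim\mathcal N(\Sigma_\infty h,\Sigma_\infty)$ and $b_t\sim\mathcal N(\Sigma_th,\Sigma_t)$. Write $b=(b_1,\dots,b_T)$.

**Lemma 3.** *There are random sequences $U,A\in(\mathbb R^d)^T$, drawn from kernels given $(a,b)$ that do not depend on $h$, such that:*

1. *$\mathrm{Law}(U\mid a,b)\approx\mathrm{Law}(A\mid a,b)$ for almost all $(a,b)$;*
2. *when $h=0$, each $b_t$ is independent of $(a,b_{>t},A_{\ge t})$;*
3. *$\mathcal R_t(P)\ge\mathbb E_h\|U_t-\Gamma h\|^2$ for all $t$ and $h$.*

*Proof.* Draw the data from $P$ and set

$$a_n=n^{-1/2}\sum_is_i^{(\infty)},\qquad b_{n,t}=n^{-1/2}\sum_is_i^{(t)},$$

$$U_{n,t}=\sqrt n\,B(w^t-w_P),\qquad A_{n,t}=\sqrt n\,B(\mathcal A_\omega(\mathcal D^t)-w_P).$$

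View the outputs in the one-point compactification of $\mathbb R^d$. Along a subsequence, $(a_n,b_n,U_n)\Rightarrow(a,b,U)$ and $(a_n,b_n,A_n)\Rightarrow(a,b,A)$. By the central limit theorem, $(a,b)$ has the law for $h=0$. The conditional laws given $(a,b)$ define our kernels.

*Property 1.* Let $g\ge0$ be bounded and continuous, and let $\phi$ be continuous with values in $[0,1]$. The certificate holds for each dataset and request sequence, so

$$\mathbb E[g(a_n,b_n)\phi(U_n)]\le e^\epsilon\,\mathbb E[g(a_n,b_n)\phi(A_n)]+\delta\,\mathbb Eg(a_n,b_n).$$

This passes to the limit. As $g$ is arbitrary, $\mathbb E[\phi(U)\mid a,b]\le e^\epsilon\mathbb E[\phi(A)\mid a,b]+\delta$ almost surely. A countable dense family of functions $\phi$ and regularity of Borel measures extend this to all events. The reverse inequality is proved identically.

*Property 2.* Condition on $\omega$, on all $\tau_i$, and on the records with $\tau_i>t$. This determines $(a_n,b_{n,>t},A_{n,\ge t})$. Under this conditioning, $\sqrt n\,b_{n,t}$ is a sum of $|\mathcal M^t|$ i.i.d. bounded centered vectors, and $|\mathcal M^t|/n\to\Pr[\tau=t]$. So the conditional characteristic function of $b_{n,t}$ converges in probability to that of $\mathcal N(0,\Sigma_t)$. This gives independence in the limit.

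*Property 3.* For large $n$, $P_n=(1+\langle h,s\rangle/\sqrt n)P$ is a probability measure. The likelihood ratio of the whole sample is

$$\exp\Big(\big\langle h,\,a_n+\textstyle\sum_tb_{n,t}\big\rangle-\|h\|^2/2+o_P(1)\Big),$$

and its limit is the likelihood ratio of the limit experiment. Since $\nabla f(w_P,z)=-2B\psi(z)$, Taylor expansion gives, locally uniformly in $u$,

$$n\big[F_{P_n}(w_P+B^{-1}u/\sqrt n)-F_{P_n}(w_P)\big]\to\|u\|^2-2\langle u,\Gamma h\rangle .$$

Compare with the point $u=\Gamma h$. Along any sequence $u_n\to u$, the scaled excess risk then has lower limit at least $\|u-\Gamma h\|^2$. If $u_n\to\infty$, it tends to infinity by strong convexity. Skorokhod's representation and Fatou's lemma give property 3, with infinite loss at the point at infinity.

Finally, map the point at infinity to $0$ in both $U$ and $A$. All three properties are preserved. ∎

Now give $h$ the prior $\mathcal N(0,\alpha^{-1}I)$. For $0\le t\le T$, let $m_t=\mathbb E[h\mid a,b_{>t}]$. The corresponding posterior covariance is

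$$S_t=\Big(\alpha I+\Sigma_\infty+\sum_{t<l\le T}\Sigma_l\Big)^{-1}.$$

The increment $\Delta_t=m_{t-1}-m_t$ is $\mathcal N(0,S_t-S_{t-1})$ and independent of $(a,b_{>t})$. Since $h$ and $U$ are independent given $(a,b)$, property 3 gives

$$\mathcal R_t(P)\ge\frac{\operatorname{tr}\Lambda}{1+\alpha}+\mathbb E\|U_t-\Gamma m_0\|^2.\tag{2}$$

**Lower bound in Theorem 1.** Here $T=1$. By property 2, the kernel of $A$ depends only on $a$.

Fix $a$. Then $X=\Gamma\Delta_1$ is $\mathcal N(0,V_\alpha)$, with $V_\alpha=\Gamma(S_1-S_0)\Gamma^\top$. By property 1 and closure under mixtures, the law of $U_1-\Gamma m_1$ given $X$ is a certified channel, after a change on a null set. So the last term of (2) is at least $L(V_\alpha)$. Letting $\alpha\to0$ and using Lemma 2,

$$\mathcal R_1(P)\ge\operatorname{tr}\Lambda+L\big(\Gamma\Sigma_\infty^{-1}\Gamma^\top-\Lambda\big).$$

It remains to choose $s$ so that the argument of $L$ is $V$. With $\kappa=\mathbf 1\{\tau=\infty\}/(1-\pi(z))$, put

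$$\psi^R=\kappa(\psi-c)+c,\qquad s^*=\frac{\psi-c}{1-\pi}+c .$$

Given $z$, the weight $\kappa$ has mean $1$ and variance $o(z)$. Therefore

$$\mathbb E[\psi^R\mid z]=\psi,\qquad \operatorname{Cov}(\psi-\psi^R)=V,\qquad \operatorname{Cov}(\psi^R)=\Lambda+V.\tag{3}$$

Let $\mathcal O$ be the $\sigma$-field that reveals $\tau$, and reveals $z$ if $\tau=\infty$. Then $s^{(\infty)}=\mathbb E[s\mid\mathcal O]$. The definition of $c$ gives $\mathbb E[s^*\mid\tau=1]=c$. Hence $\mathbb E[s^*\mid\mathcal O]=\psi^R$, and in particular $\mathbb Es^*=0$.

Choose $s$ to be an orthonormal basis for the span of the coordinates of $\psi$ and $s^*$. Then $s^*=Es$ for some matrix $E$, and so $\psi^R=Es^{(\infty)}$. Thus

$$\Gamma=\mathbb E[\psi^Rs^\top]=\mathbb E[\psi^Rs^{(\infty)\top}]=E\Sigma_\infty .$$

It follows that $\Gamma\Sigma_\infty^{-1}\Gamma^\top=\operatorname{Cov}(\psi^R)=\Lambda+V$, as required. ∎

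**Proof of Theorem 3(a).** Under uniform deletion, $S_t=(\alpha+1-p_t)^{-1}I$. Write $S_t-S_0=\tilde v_tI$ and $\sigma_t^2=\tilde v_t-\tilde v_{t-1}$. Note that $\tilde v_t\to v_t$ as $\alpha\to0$.

Apply Lemma 1(a) to the two kernels of Lemma 3. Let $\mathbb P'$ be the joint law of $(a,b)$ and outputs drawn from the main component of the kernel of $U$. Let $\mathbb Q$ be the joint law of $(a,b,A)$. Both use the Bayesian marginal of $(a,b)$, so $\mathrm{KL}(\mathbb P'\|\mathbb Q)\le r_{\epsilon,\delta}$.

Let $\mathcal G_t$ be generated by $a$, by $b_{>t}$, and by the outputs of rounds $t,\dots,T$. These $\sigma$-fields grow as $t$ decreases.

When $h=0$, property 2 makes $(b_1,\dots,b_t)$ independent of $(a,b_{>t},A_{\ge t})$. Passing to $\mathbb Q$ multiplies this law by a function of $(a,b)$ only. So under $\mathbb Q$, the law of $b_t$ given $\mathcal G_t$ depends only on $(a,b_{>t})$. In particular, $\Delta_t$ given $\mathcal G_t$ is $\mathcal N(0,\sigma_t^2I)$.

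Put $u_t=\mathbb E'[\Delta_t\mid\mathcal G_t]$ and $x_t=\mathbb E'\|u_t\|^2/\sigma_t^2$. Any law with mean $u$ has divergence at least $\|u\|^2/(2\sigma^2)$ from $\mathcal N(0,\sigma^2I)$. Apply the chain rule in the order $a$, output $T$, $b_T$, output $T-1$, $b_{T-1}$, and so on. Keeping only the terms for the $b_t$ gives

$$\sum_tx_t\le2r_{\epsilon,\delta}.\tag{4}$$

Let $\mu_t=\mathbb E'[m_0-m_t\mid\mathcal G_t]=\mathbb E'[\sum_{l\le t}u_l\mid\mathcal G_t]$. By the inequalities of Jensen, Minkowski and Cauchy–Schwarz,

$$\mathbb E'\|\mu_t\|^2\le\Big(\sum_{l\le t}\sigma_l\sqrt{x_l}\Big)^2\le\Big(\sum_{l\le t}\frac{\sigma_l^2}{\sqrt{\tilde v_l}}\Big)\Big(\sum_{l\le t}x_l\sqrt{\tilde v_l}\Big)\le\tilde v_t\,\hat k_t,$$

where $\hat k_t=2\sum_{l\le t}x_l\sqrt{\tilde v_l/\tilde v_t}$. The last step uses $\sum_{l\le t}\sigma_l^2/\sqrt{\tilde v_l}\le\int_0^{\tilde v_t}v^{-1/2}\,dv$.

Also $\mathbb E'[\mu_t\mu_t^\top]\preceq\operatorname{Cov}(m_0-m_t)=\tilde v_tI$. The matrices $\Gamma^\top\Gamma$ and $\Lambda$ have the same nonzero eigenvalues. Working in the eigenbasis of $\Gamma^\top\Gamma$, we obtain $\mathbb E'\|\Gamma\mu_t\|^2\le\tilde v_tK(\Lambda,\hat k_t)$.

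Both $U_t$ and $m_t$ are $\mathcal G_t$-measurable, so

$$\mathbb E\|U_t-\Gamma m_0\|^2\ge(1-\delta)\,\mathbb E'\|U_t-\Gamma m_0\|^2\ge(1-\delta)\,\tilde v_t\big[\operatorname{tr}\Lambda-K(\Lambda,\hat k_t)\big].$$

Insert this into (2), and let $\alpha\to0$ along a sequence on which all $x_t$ converge. This gives the claimed inequality with $k_j=\max_{t\in I_j}\hat k_t$, and $k_j=0$ for empty scales.

If $l\in I_{j_0}$, $t\in I_j$ and $l\le t$, then $v_l/v_t\le\min\{1,2^{j_0+1-j}\}$. The square roots of these bounds sum over $j\ge j_0$ to $3+\sqrt2$. By (4),

$$\sum_jk_j\le4(3+\sqrt2)\,r_{\epsilon,\delta}\le18\,r_{\epsilon,\delta}.\qquad∎$$

### A.4 Upper Bounds in Theorems 1 and 3

Fix $P_n\to P$ in total variation. Strong convexity and the boundedness assumptions give $w_{P_n}\to w_P$, $H_{P_n}\to H_P$, and uniform convergence of the corresponding functions $\psi$.

**Lemma 4.** *Consider one request. Let $B^\circ$ be a fixed invertible matrix and $Q$ a regular kernel. Suppose that $\sqrt n\|w-w^R\|$ is bounded by a constant. Suppose also that, outside an event of vanishing probability,*

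$$w=w^R+(B^\circ)^{-1}Y_n/\sqrt n,$$

*where, given the data and the request, $Y_n$ is drawn from $Q$ at the input $\sqrt n\,B^\circ(\hat w-w^R)$. Then*

$$n\,\mathbb E[F_{P_n}(w)-\min F_{P_n}]\to\operatorname{tr}\Lambda+\mathbb E\big\|B(B^\circ)^{-1}(X'-Y)\big\|^2,$$

*where $X'=B^\circ B^{-1}X$, $X\sim\mathcal N(0,V)$ and $Y\sim Q_{X'}$. Under uniform deletion, $w^R$ may be replaced throughout by the plain empirical minimizer on the retained data.*

*Proof.* The vector $\hat g=n^{-1}\sum_i\kappa_i\nabla f(w_{P_n},z_i)$ is an average of independent bounded centered vectors. So $\sqrt n\,\hat g$ has bounded moments of every order.

Outside an event of exponentially small probability, $n^{-1}\sum_i\kappa_i\ge1/2$. Strong convexity then gives $\|w_{\hat P}-w_{P_n}\|\le2\|\hat g\|/\lambda$. All the estimators are bounded, so $\sqrt n(w^R-w_{P_n})$ has bounded moments of every order.

The plug-in estimates are consistent, by the law of large numbers and Lipschitz continuity in $w$. Expanding the first-order conditions gives

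$$\sqrt n\,B(\hat w-w_{P_n})=n^{-1/2}\sum_i\psi_i+o_P(1),\qquad \sqrt n\,B(w^R-w_{P_n})=n^{-1/2}\sum_i\psi_i^R+o_P(1),$$

with $\psi$ and $\psi^R$ computed under $P_n$. Under uniform deletion $c=0$, so the correction term in $w^R$ is negligible, and $w_{\hat P}$ is the plain empirical minimizer.

By (3) and the Lindeberg theorem,

$$\big(\sqrt n\,B(\hat w-w_{P_n}),\ \sqrt n\,B(\hat w-w^R)\big)\Rightarrow(Z,X),$$

where $Z\sim\mathcal N(0,\Lambda)$ and $X\sim\mathcal N(0,V)$ are independent. Weak continuity of $Q$ gives

$$\sqrt n\,B(w-w_{P_n})\Rightarrow Z-B(B^\circ)^{-1}(X'-Y),$$

with $Z$ independent of $(X',Y)$. The excess risk equals $\|B_{P_n}(w-w_{P_n})\|^2+O(\|w-w_{P_n}\|^3)$. The moment bounds justify convergence of expectations. ∎

**Effect of rounding.** For almost every radius $u$, no net point lies at distance exactly $u$ from the true pair. Rounding is then constant near that pair. With probability tending to one, any finite number of consistent estimates therefore round to the same net point. This point is determined by $(P,u)$ and lies within $2\eta'$ of the true pair.

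We apply Lemma 4 for each such $u$ and integrate by dominated convergence. Since $B,B^\circ\succeq\sqrt{\lambda/2}\,I$, we have $B(B^\circ)^{-1}=I+O(\eta')$. Here and below, constants in $O(\eta')$ do not depend on $P$.

**Upper bound in Theorem 1.** Given $u$ and the retained data, Algorithm 1 and its reference apply the same function to draws from $Q_X$ and $Q_*$. So the scheme is certified.

Let $\mathcal K$ be a compact set of positive semidefinite matrices containing every $V_P$ and every $\operatorname{Cov}(X')$ that arises for $\eta'\le1$. For a regular channel, the error $\mathbb E\|X-Y\|^2$ is continuous in the covariance of $X$. By Lemma 2, the open sets on which a given regular certified channel has error below $L+\eta/2$ cover $\mathcal K$.

By the Lebesgue number lemma, there is $\eta''>0$ such that every ball of radius $\eta''$ in $\mathcal K$ lies in one of these sets. Attach to each net point $(B^\circ,V^\circ)$ a channel that serves the ball around $V^\circ$.

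Now $\operatorname{Cov}(X')$ is within $O(\eta')$ of both $V^\circ$ and $V_P$, and $L$ is uniformly continuous on $\mathcal K$. For sufficiently small $\eta'$, Lemma 4 gives $\mathcal R_1(P)\le\operatorname{tr}\Lambda_P+L(V_P)+\eta$ for all $P$. ∎

**Proof of Theorem 3(b).** First let $\delta=0$. Given any dataset and seed, the likelihood ratio of the stored bits to fair bits lies in $[(1-\gamma)^{N_\epsilon},(1+\gamma)^{N_\epsilon}]\subseteq[e^{-\epsilon},e^\epsilon]$. The published and reference sequences are the same function of these bits. So Algorithm 2 is certified.

Fix $t\in I_j$. With probability tending to one, step 4 identifies $t$ correctly and finds the same geometry as step 1. Put

$$X_n'=\sqrt n\,B^\circ(\hat w^0-\hat w^t),\qquad \xi'_{ji}=\theta_{ji}\sqrt n\,\langle e_i,B^\circ\hat w^t\rangle+\xi_{ji}\pmod{2\pi}.$$

Given the data and the requests, the phases $\xi'_{ji}$ are independent and uniform. In the basis $(e_i)$, the bit $\zeta_{ji}$ has mean $\gamma\sin(\theta_{ji}X'_{n,i}+\xi'_{ji})$, and $Y_i=g_i\zeta_{ji}\cos\xi'_{ji}$ for $(j,i)\in\mathcal S$.

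Thus $Y$ is drawn from a regular kernel of $X_n'$. Lemma 4 applies with the first $t$ requests merged into one, so that $V=v_t\Lambda_P$.

In the limit, $X_i'\sim\mathcal N(0,y)$ with $y=v_t\nu_i+O(\eta')$. Write $\theta=\theta_{ji}$. Averaging $\sin(\theta x+\xi')\cos\xi'$ over the phase gives $\frac12\sin\theta x$. Also $\mathbb E[X'_i\sin\theta X'_i]=\theta y\,e^{-\theta^2y/2}$. So, given $(j,i)\in\mathcal S$,

$$\mathbb E[2X_i'Y_i-Y_i^2]=g_i\gamma\theta y\,e^{-\theta^2y/2}-g_i^2/2 .$$

This is $1$-Lipschitz in $y$, because $g_i\theta\le1$. At $y=v_t\nu_i$ it equals $\frac12\gamma^2v_t\nu_i\,xe^{-x}$, where $x=\theta^2v_t\nu_i$. If $\nu_i>0$, then $x\in[\ln2,2\ln2)$, and so $xe^{-x}\ge\frac12\ln2$.

Sum over $i$ with the inclusion probabilities of $\mathcal S$, and use (1):

$$G_t(P)\ge\frac{\ln2}4\,\gamma^2\rho\,v_tK(\Lambda^\circ,k_j)-O(\eta')\ge\frac{v_t}{30}K(\Lambda_P,k_j)-O(\eta').$$

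Choosing $\eta'$ small proves the case $\delta=0$.

For $\delta>0$, with probability $\delta$ publish $\hat w^0$ in every round, and otherwise run Algorithm 2. This is certified by Lemma 1(b), and the first branch has limiting risk $\operatorname{tr}\Lambda_P$. ∎

### A.5 Proof of Corollary 1

Let $J$ be the number of nonempty scales. Since $v_{2t}\ge2v_t$, the rounds $1,2,4,\dots$ lie in different scales. So $J\ge1+\lfloor\log_2T\rfloor$.

Since $T\pi_1<1$, we have $1-p_{T-1}>1/T$ for $T\ge2$, and hence $v_{T-1}/v_1\le T^2$. So $J\le2+2\log_2T$.

In Theorem 3(a), some nonempty scale has $k_j\le18r_\epsilon/J$. In Theorem 3(b), take $k_j=r_\epsilon/J$ on the nonempty scales and let $\eta\to0$. Concavity of $K(\Lambda_P,\cdot)$ absorbs the constant factors. ∎

## References

[1] L. He, Y. Yang, and X. Chang, "Beyond uniform deletion: A data value-weighted framework for certified machine unlearning," arXiv:2511.06794, 2025.

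[2] Y. Cao and J. Yang, "Towards making systems forget with machine unlearning," *IEEE Symposium on Security and Privacy*, 2015.

[3] C. Guo, T. Goldstein, A. Hannun, and L. van der Maaten, "Certified data removal from machine learning models," *ICML*, 2020.

[4] A. Sekhari, J. Acharya, G. Kamath, and A. T. Suresh, "Remember what you want to forget: Algorithms for machine unlearning," *NeurIPS*, 2021.

[5] M. Regehr, G. Kamath, and A. Lowy, "Near-optimal machine unlearning utility for smooth strongly convex losses," arXiv:2606.01527, 2026.

[6] J. Xie, L. Zhang, and S. Li, "Efficient machine unlearning with minimax optimality," arXiv:2604.05669, 2026.

[7] C. Heinzler, K. Malihi, and A. Sanyal, "Less noise, same certificate: Retain sensitivity for unlearning," arXiv:2603.03172, 2026.

[8] Q. Kuang and Y. Xia, "Minimax Gaussian mechanisms for continual machine unlearning," arXiv:2610.11628, 2026.

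[9] R. D. Cook, "Detection of influential observation in linear regression," *Technometrics*, 1977.

[10] A. Ghorbani and J. Zou, "Data Shapley: Equitable valuation of data for machine learning," *ICML*, 2019.

[11] X. Tian, R. H. L. Sim, J. Fan, and B. K. H. Low, "DeRDaVa: Deletion-robust data valuation for machine learning," *AAAI*, 2024.

[12] C. Cianfarani and A. Cohen, "Modeling deletion requests in machine unlearning," arXiv:2610.04310, 2026.

[13] H. Benarroch, J. Atif, and O. Cappé, "Certified per-instance unlearning using individual sensitivity bounds," arXiv:2602.15602, 2026.

[14] A. W. van der Vaart, *Asymptotic Statistics*, Cambridge University Press, 1998.

[15] J. M. Robins, A. Rotnitzky, and L. P. Zhao, "Estimation of regression coefficients when some regressors are not always observed," *Journal of the American Statistical Association*, 1994.

[16] T. M. Cover and J. A. Thomas, *Elements of Information Theory*, 2nd ed., Wiley, 2006.

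[17] L. Steinberger, "Efficiency in local differential privacy," *Annals of Statistics*, 2024.

[18] N. P. Kalinin and L. Steinberger, "Efficient estimation of a Gaussian mean with local differential privacy," *AISTATS*, 2025.

[19] A. Bhowmick, J. Duchi, J. Freudiger, G. Kapoor, and R. Rogers, "Protection against reconstruction and its applications in private federated learning," arXiv:1812.00984, 2018.

[20] H. Asi, V. Feldman, and K. Talwar, "Optimal algorithms for mean estimation under local differential privacy," *ICML*, 2022.

[21] P. Kairouz, S. Oh, and P. Viswanath, "The composition theorem for differential privacy," *ICML*, 2015.

[22] A. D. Wyner and J. Ziv, "The rate-distortion function for source coding with side information at the decoder," *IEEE Transactions on Information Theory*, 1976.

[23] P. T. Boufounos, "Universal rate-efficient scalar quantization," *IEEE Transactions on Information Theory*, 2012.

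[24] C. Dwork, M. Naor, T. Pitassi, G. N. Rothblum, and S. Yekhanin, "Pan-private streaming algorithms," *Innovations in Computer Science*, 2010.

[25] R. Impagliazzo, R. Lei, T. Pitassi, and J. Sorrell, "Reproducibility in learning," *STOC*, 2022.
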